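\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}

\title{A Short Proof of the Limit Equations for\\
Sequential Dynamics in Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dandi, Gamarnik, Pernice and Zdeborov\'a proved that block systematic scan on
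the Sherrington-Kirkpatrick model is governed by a system of integro-difference
equations, in the limit where the number of spins grows and the relative block
size $\delta$ then shrinks. We give a short, self-contained proof under the
same hypotheses, which allow discontinuous update rules. We use a single
recursion built from inner products and sitewise operations. Run on $N$
independent samples, it is exactly the algorithm. Run on their underlying
probability space, it is exactly the effective process. The first limit is
therefore a law of large numbers. The second follows from Gr\"onwall's
inequality, once we observe that each half of a pass keeps the noise in the
other half non-degenerate. The proof also gives the rate $O(\delta)$.
\end{abstract}

\tableofcontents

\section{Introduction}
We study local update dynamics for the \emph{Sherrington-Kirkpatrick (SK)
model} \cite{SK75} over a number of updates proportional to the number $N$ of
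spins. The model assigns to $\bs\sigma\in\{\pm1\}^N$ the energy
$\frac12\bs\sigma^\top J\bs\sigma$. Here $J$ is a $\mathrm{GOE}(N)$ matrix:
it is symmetric and centered Gaussian, with
$\E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$.
In \emph{block systematic scan} the sites are cut into $1/\delta$ intervals,
which are visited in order $T$ times. At each visit, every spin of the interval
is resampled as a function of its local field $(J\bs\sigma)_i$.

Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ25} determined the joint
distribution of the spins and fields near site $xN$ when $N\to\infty$ and then
$\delta\to0$. Their proof takes about thirty pages. We reprove their theorem
from the law of large numbers, elementary facts about Gaussian vectors,
Gr\"onwall's inequality and local uniqueness for ODEs. We do not address their
conjecture that the same equations hold for blocks consisting of one spin.

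\subsection{Prior work in physics and probability}
For Langevin dynamics of spherical spin glasses, closed equations were found by
Cugliandolo and Kurchan \cite{CK93} and proved in \cite{BDG06}. For Ising
spins, \cite{EO92} treats parallel updates and \cite{Gru96} proves large
deviation results for Glauber dynamics. Recent physics derivations for
asynchronous updates include \cite{Kab26,Sza26}.

The closest work is \cite{DGPZ25}, which contains the only proof of
Theorem~\ref{thm:main} that we know. It tracks the conditional law of $J$ and
splits each field into the contributions of individual blocks. It then matches
these to a lifted effective process, using Stein's lemma for distributional
derivatives. The limit $\delta\to0$ is taken by Arzel\`a-Ascoli, after an a
priori bound obtained by comparison with an auxiliary nonlinear ODE. None of
these steps appears below. We do keep the plan of passing through difference
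equations at fixed $\delta$. We also borrow two small arguments, one for the
positivity of the correlation matrix (Lemma~\ref{lem:smooth}) and one for the
discontinuities of the update rule (Proposition~\ref{prop:lln}).

\subsection{Prior work on iterations with Gaussian matrices}
The standard tool for such iterations is Gaussian conditioning
\cite{Bol14,BM11,GTM24}. Reeves \cite{Ree25} gives a direct coupling, in which
the memory terms are defined by regression, as they are here. A rigorous cavity
method is developed in \cite{DGPZ26}. The limit theorems of
\cite{Ree25,DGPZ26} assume Lipschitz nonlinearities, which excludes
$\pm1$-valued updates, and they do not concern the limit $\delta\to0$.

Generating the matrix only as it is queried is the idea of Lu's Householder
Dice \cite{Lu21}, and Proposition~\ref{prop:exact} is a version of it. Related
representations by independent Gaussian vectors are used in
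\cite{LW22,Ree25,CO26,Pan26}. The limiting description of the matrix as an
isometry plus its adjoint is familiar from free probability. Forms of it for
iterative algorithms appear in \cite{Yan20,JP24,CCPV25}. We prove everything
that we use from this literature.

\subsection{The proof technique}
Three observations shorten the proof.

First, the algorithm can be rewritten, with no error term, as a four-line
recursion that does not mention $J$ or $N$ and makes sense on any probability
space. Its inputs are whole configurations, so no contributions between pairs
of blocks are needed. We compare two runs of this recursion, one on a sample
and one on the population.

Second, the nonlinear recursion defining the memory kernel $A$ in
\cite{DGPZ25} collapses. The columns of $A$ are the coefficients of the linear
regression of the spins on the Gaussian noise. The same regression identifies
the population run, and the update rule is never differentiated.

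Third, the noise covariance at any position is an average of spin correlation
matrices. In the first half of a pass, at least half of this average comes from
the previous pass. In the second half, at least half comes from the first half.
This bounds the covariance from below in two steps.

\subsection{Notational conventions}
Boldface denotes vectors in $\R^N$. We write
$\sigma^{(t)}=(\sigma^0,\dots,\sigma^t)$ and $h^{(t)}=(h^1,\dots,h^t)$. For a
matrix $Q$, the submatrix $Q_{s:s',t:t'}$ has rows $s,\dots,s'$ and columns
$t,\dots,t'$, and $Q^{(t)}$ keeps the rows and columns of index at most $t$.
In fixed dimension, $|\cdot|$ is the Euclidean norm and $\cdot$ is the dot
product. The bracket $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$ are those of
$L^2$ of a probability space. In particular
$\ip{\bs x}{\bs y}=\frac1N\sum_i\bs x_i\bs y_i$ on $\R^N$. Constants $M$ may
change from line to line, and depend only on $T$, the update rule and the test
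function.

\subsection{Paper organization}
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:prelim} proves
two lemmas on the effective process. Section~\ref{sec:fixed} takes
$N\to\infty$, Section~\ref{sec:delta} takes $\delta\to0$, and
Section~\ref{sec:proof} combines the two limits.

\section{Main result}\label{sec:main}
An \emph{update rule} is a measurable map $c:[0,1]\times\R\to\{\pm1\}$
satisfying the assumptions of \cite{DGPZ25}:
\begin{itemize}
\item[(U1)] $0<\Pr[c(U,G)=1]<1$ for independent $U\sim\mathrm{Unif}[0,1]$ and
$G\sim\mathcal N(0,1)$;
\item[(U2)] the boundary $D$ of $c^{-1}(1)$ has Lebesgue measure zero.
\end{itemize}
Glauber updates at every temperature, including zero, qualify. As in
\cite{DGPZ25}, we take $1/\delta$ and $\delta N$ to be integers. The blocks are
$B(j)=\{i:(j-1)\delta N<i\le j\delta N\}$ for $j\in[1/\delta]$.

\paragraph{The algorithm.}
Let $J$, the start $\bs\sigma^0\sim\mathrm{Unif}\{\pm1\}^N$ and the seeds
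$U^t_i\sim\mathrm{Unif}[0,1]$ be independent. For $t=1,\dots,T$, and within
pass $t$ for $j=1,\dots,1/\delta$, let $\bs u$ be the current configuration.
It equals $\bs\sigma^t$ on the blocks before $B(j)$ and $\bs\sigma^{t-1}$
elsewhere. Set
\begin{equation}\label{eq:alg}
\bs h^t_i=(J\bs u)_i,\qquad \bs\sigma^t_i=c(U^t_i,\bs h^t_i)
\qquad\text{for all } i\in B(j).
\end{equation}

\paragraph{The effective process.}
Let $\Theta_T$ be the set of parameters $\theta=(K,v^1,\dots,v^T)$, where $K$
is a symmetric positive definite $T\times T$ matrix and $v^t\in\R^t$. It is an
open convex subset of a Euclidean space. Given $\theta$, take independent
$\sigma^0\sim\mathrm{Unif}\{\pm1\}$, $(G^1,\dots,G^T)\sim\mathcal N(0,K)$ and
uniform seeds $U^1,\dots,U^T$, and put
\begin{equation}\label{eq:eff}
h^t=G^t+v^t\cdot\sigma^{(t-1)},\qquad \sigma^t=c(U^t,h^t),\qquad t=1,\dots,T.
\end{equation}
We write $\E_\theta$ for the expectation. The first $t$ passes depend only on
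the truncation $\theta^{(t)}=(K^{(t)},v^1,\dots,v^t)\in\Theta_t$, and
$\Theta_0$ is a single point. Define
\[
C_{st}(\theta)=\E_\theta[\sigma^s\sigma^t]\quad(0\le s,t\le T),\qquad
R_{st}(\theta)=\E_\theta[G^s\sigma^t]\quad(1\le s\le T,\ 0\le t\le T).
\]
Let $A(\theta)$ be the strictly upper triangular matrix, indexed by
$0,\dots,T$, determined by
\begin{equation}\label{eq:A}
A_{0:t-1,t}=\Big(A^{(t-1)}-(K^{(t)})^{-1}R_{1:t,0:t-1}\Big)
(C^{(t-1)})^{-1}C_{0:t-1,t}+(K^{(t)})^{-1}R_{1:t,t}.
\end{equation}
The inverses exist on $\Theta_T$ by Lemma~\ref{lem:smooth}. (For singular $K$,
\cite{DGPZ25} sets $A=0$. This case will not arise.)

\paragraph{The limit equations.}
We collect these quantities in two tuples of the same shape as $\theta$:
\[
F_T(\theta)=\Big(C_{1:T,1:T},\ (A_{0:t-1,t})_{t=1}^T\Big),\qquad
F^-_T(\theta)=\Big(C_{0:T-1,0:T-1},\ \big((0,A_{0:t-2,t-1})\big)_{t=1}^T\Big),
\]
where $A_{0:-1,0}$ is the empty vector. Since $F_T^-$ involves only $T-1$
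passes, it can also be evaluated on $\Theta_{T-1}$. The unknown is
$\theta_T(x)=(\Sigma^{(T)}(x),f^1(x),\dots,f^T(x))$ for $x\in[0,1]$. The
equations of \cite{DGPZ25}, to be solved successively for $T=1,2,\dots$, read
\begin{equation}\label{eq:ode}
\frac{d}{dx}\theta_T(x)=F_T(\theta_T(x))-F_T^-(\theta_T(x)),\qquad
\theta_T(0)=\int_0^1F_T^-(\theta_{T-1}(y))\,dy .
\end{equation}
Their integro-difference form is
\begin{equation}\label{eq:int}
\theta_T(x)=\int_0^xF_T(\theta_T(y))\,dy+\int_x^1F^-_T(\theta_T(y))\,dy .
\end{equation}

\subsection{Main theorem}
\begin{defn}
A function $\varphi:\{\pm1\}^{T+1}\times\R^T\to\R$ is \emph{pseudo-Lipschitz}
if there are $M,k$ such that
$|\varphi(\tau,h)-\varphi(\tau,h')|\le M(1+|h|^k+|h'|^k)|h-h'|$ for all
$\tau,h,h'$.
\end{defn}

\begin{thm}[{\cite[Theorem 1]{DGPZ25}}, with a rate]\label{thm:main}
Fix $T\ge1$ and an update rule.
\begin{itemize}
\item[(a)] The system \eqref{eq:ode} has a unique solution on $[0,1]$. It is
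smooth, takes values in $\Theta_T$ and satisfies \eqref{eq:int}.
\item[(b)] For every pseudo-Lipschitz $\varphi$, every $\delta$ and every
$j\in[1/\delta]$, the limit
\[
\Phi(\delta,j)=\lim_{N\to\infty}\frac1{\delta N}\sum_{i\in B(j)}
\varphi\big(\bs\sigma^{(T)}_i,\bs h^{(T)}_i\big)
\]
exists in probability and is deterministic. For all $x\in[0,1]$,
\[
\Big|\Phi(\delta,j)-\E_{\theta_T(x)}\,\varphi\big(\sigma^{(T)},h^{(T)}\big)\Big|
\le M\big(\delta+|x-j\delta|\big).
\]
In particular, $\Phi(\delta,j)\to\E_{\theta_T(x)}\varphi$ whenever
$\delta\to0$ and $j\delta\to x$.
\end{itemize}
\end{thm}

In \cite{DGPZ25} the average runs over $j\delta N\le i<(j+1)\delta N$ with
$j=\lfloor x/\delta\rfloor$. This window is $B(j+1)$ shifted by one site, and
at $x=1$ it must be read as the last block. The shift has no effect: part (b)
applied to $\varphi^2$ shows that every summand is $O(\sqrt N)$ in probability.
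Averaging (b) over $j$ shows that the average of $\varphi$ over all $N$ sites
has double limit $\int_0^1\E_{\theta_T(x)}\varphi\,dx$, which is
\cite[Corollary 1]{DGPZ25}.

\section{Preliminaries}\label{sec:prelim}
\begin{lem}[Smoothness and positivity]\label{lem:smooth}
For every measurable $\varphi$ of polynomial growth, the map
$\theta\mapsto\E_\theta\varphi(\sigma^{(T)},h^{(T)})$ is smooth on $\Theta_T$.
Moreover $C(\theta)$ is positive definite.
\end{lem}
\begin{proof}
Let $p_{\pm1}(y)=\Pr[c(U,y)=\pm1]$, and let $\gamma_K$ be the density of
$\mathcal N(0,K)$. On the event $\sigma^{(T)}=\tau$ we have
$h^t=G^t+v^t\cdot\tau^{(t-1)}$. Hence the history has density
\[
(\tau,h)\mapsto\tfrac12\,\gamma_K\Big(\big(h^t-v^t\cdot\tau^{(t-1)}\big)_{t=1}^T\Big)
\prod_{t=1}^Tp_{\tau^t}(h^t).
\]
Only the Gaussian factor depends on $\theta$, so we may differentiate under the
integral any number of times. By (U1), each of $p_{\pm1}$ is positive on a set
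of positive measure. Thus every $\tau$ has positive probability, and
$\E_\theta(z\cdot\sigma^{(T)})^2>0$ for $z\ne0$.
\end{proof}

Let $\alpha^t(\theta)=(K^{(t)})^{-1}R_{1:t,t}\in\R^t$ be the vector of
regression coefficients of $\sigma^t$ on $G^1,\dots,G^t$, with $\alpha^0$
empty. It depends only on $\theta^{(t)}$. It is smooth by
Lemma~\ref{lem:smooth}, because $G^s=h^s-v^s\cdot\sigma^{(s-1)}$.

\begin{lem}[Regression]\label{lem:reg}
Let $\theta\in\Theta_T$ and $0\le t\le T$.
\begin{itemize}
\item[(a)] If $(Z,G^1,\dots,G^t)$ is a centered Gaussian vector independent of
$(\sigma^0,U^1,\dots,U^t)$, then $\E[Z\sigma^t]=\sum_{s=1}^t\alpha^t_s\,\E[ZG^s]$.
\item[(b)] If $K^{(t)}\succeq\lambda I$ with $\lambda>0$, then
$|\alpha^t|\le\lambda^{-1/2}$.
\item[(c)] $A_{0:t-1,t}=\alpha^t$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Both sides are linear in $Z$, and they agree for $Z=G^1,\dots,G^t$ by the
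definition of $\alpha^t$. If $Z$ is uncorrelated with $G^1,\dots,G^t$, then it
is independent of $\sigma^t$ and both sides vanish.

(b) The sum $\sum_s\alpha^t_sG^s$ is an orthogonal projection of $\sigma^t$ in
$L^2$. Hence $\alpha^t\cdot K^{(t)}\alpha^t\le1$.

(c) Suppose the claim holds for the columns $r<t$. Part (a) for $\sigma^r$,
with $Z=G^1,\dots,G^t$, gives
$R_{1:t,r}=K^{(t)}(\alpha^r,0,\dots,0)=K^{(t)}A_{0:t-1,r}$. So the large
bracket in \eqref{eq:A} is zero, and the remaining term is $\alpha^t$.
\end{proof}

\section{Dynamics at a fixed \texorpdfstring{$\delta>0$}{delta > 0}}\label{sec:fixed}
The algorithm makes $n=T/\delta$ block updates, which we call \emph{steps}. The
update of block $j$ in pass $t$ is step $[t,j]:=(t-1)/\delta+j$.

\subsection{One recursion on two spaces}
Consider a probability space carrying a block label $L\in[1/\delta]$, a spin
$\sigma^0$, and variables $U_a\in[0,1]$ and $\xi_a\in L^2$ for $a\le n$. Set
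$u_1=\sigma^0$. For $a=[t,j]=1,\dots,n$, define
\begin{align}
e_a&=\rho_a/\|\rho_a\|,\qquad\text{where }
\rho_a=u_a-\sum_{b<a}\ip{u_a}{e_b}e_b,\label{eq:r1}\\
w_a&=\xi_a+\sum_{b<a}\ip{\xi_b}{e_a}e_b
+\Big(\sqrt2\,\ip{\xi_a}{e_a}e_a-\sum_{b\le a}\ip{\xi_a}{e_b}e_b\Big),\label{eq:r2}\\
y_a&=\sum_{b\le a}\ip{u_a}{e_b}w_b,\label{eq:r3}\\
u_{a+1}&=c(U_a,y_a)\,\1\{L=j\}+u_a\,\1\{L\ne j\}.\label{eq:r4}
\end{align}
If $\rho_a=0$, we let $e_a$ be a unit vector orthogonal to $e_1,\dots,e_{a-1}$,
chosen by a fixed measurable rule. In either case
$u_a=\sum_{b\le a}\ip{u_a}{e_b}e_b$. Informally, $u_a$ is the current
configuration, $w_a$ stands for $Je_a$, and $y_a$ stands for $Ju_a$. The
\emph{output} is $h^t=y_{[t,L]}$ and $\sigma^t=u_{[t,L]+1}$, so that
\begin{equation}\label{eq:u}
u_{[t,j]}=\sigma^t\,\1\{L<j\}+\sigma^{t-1}\,\1\{L\ge j\}.
\end{equation}
We run the recursion twice.
\begin{itemize}
\item In the \emph{population run}, the components of
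$\omega=(L,\sigma^0,(U_a,\xi_a)_{a\le n})$ are independent. The variables
$L,\sigma^0,U_a$ are uniform and the $\xi_a$ are standard Gaussian. All inner
products are constants, and all variables are functions of $\omega$.
\item For the \emph{sample run}, take $N\ge n$ and draw independent
$\omega_1,\dots,\omega_N$. For $i\in B(j)$, $\omega_i$ has the law of $\omega$
given $L=j$. The space is $[N]$ with the uniform measure, and the inputs at the
point $i$ are the components of $\omega_i$. The variables of this run are
random vectors in $\R^N$, written in boldface.
\end{itemize}

\subsection{The sample run is the algorithm}
\begin{prop}\label{prop:exact}
The output of the sample run has the same law as the output of \eqref{eq:alg}.
\end{prop}
\begin{proof}
Add independent standard Gaussian vectors $\bs\xi_{n+1},\dots,\bs\xi_N$. Let
$\calF_a$ be generated by $\bs\sigma^0$, all the seeds, and
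$\bs\xi_1,\dots,\bs\xi_a$. Complete $\bs e_1,\dots,\bs e_n$ to an orthonormal
basis in an $\calF_n$-measurable way. Then every $\bs e_a$ is
$\calF_{a-1}$-measurable. Define a symmetric matrix $J$ by
\[
\ip{\bs e_a}{J\bs e_a}=\sqrt2\,\ip{\bs\xi_a}{\bs e_a},\qquad
\ip{\bs e_b}{J\bs e_a}=\ip{\bs\xi_a}{\bs e_b}\quad(a<b).
\]
For $a\le n$, expanding in the basis gives
\[
J\bs e_a=\sum_{b<a}\ip{\bs\xi_b}{\bs e_a}\bs e_b
+\sqrt2\,\ip{\bs\xi_a}{\bs e_a}\bs e_a
+\sum_{b>a}\ip{\bs\xi_a}{\bs e_b}\bs e_b=\bs w_a .
\]
Hence $\bs y_a=J\bs u_a$, and \eqref{eq:r4} is the update \eqref{eq:alg} for
this $J$. It remains to show that $J$ is a GOE matrix independent of $\calF_0$.

Fix a deterministic symmetric matrix $S$ and put
$S_{ab}=\ip{\bs e_a}{S\bs e_b}$. Then
\[
\tr(SJ)=\sum_{a=1}^N\ip{\bs\xi_a}{\bs z_a},\qquad
\bs z_a=\sqrt2\,S_{aa}\bs e_a+2\sum_{b>a}S_{ab}\bs e_b,\qquad
\sum_{a=1}^N\|\bs z_a\|^2=2\tr S^2 .
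\]
The sum over $b>a$ is the projection of $S\bs e_a$ onto the orthogonal
complement of $\bs e_1,\dots,\bs e_a$, so $\bs z_a$ is
$\calF_{a-1}$-measurable. Therefore each factor
$\exp(\ip{\bs\xi_a}{\bs z_a}-\|\bs z_a\|^2/2N)$ has mean one given
$\calF_{a-1}$. Taking the expectation of their product gives
$\E[e^{\tr(SJ)}\mid\calF_0]=e^{\tr S^2/N}$, which is the Laplace transform of
$\mathrm{GOE}(N)$.
\end{proof}

\subsection{The sample run converges to the population run}
\begin{lem}\label{lem:pop}
In the population run, for every $a\le n$: $\rho_a\ne0$; the pair $(U_a,y_a)$
has a density; and $\ip{\xi_b}{e_a}=0$ for all $b\ge a$. All variables of the
run have finite moments of every order.
\end{lem}
\begin{proof}
Let $\calG_a$ be generated by $L$, $\sigma^0$ and $(U_b,\xi_b)_{b\le a}$.
Suppose that $\rho_1,\dots,\rho_a$ are nonzero, as is true for $a=1$. By the
recursion, $u_1,\dots,u_a$ and $e_1,\dots,e_a$ are bounded and
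$\calG_{a-1}$-measurable. So they are orthogonal to $\xi_b$ for $b\ge a$. Also,
$y_a$ is a linear combination of $\xi_1,\dots,\xi_a,e_1,\dots,e_a$, and
\[
y_a=\|\rho_a\|\,\xi_a+(\text{a $\calG_{a-1}$-measurable variable}).
\]
Given $\calG_{a-1}$, the pair $(U_a,y_a)$ thus has a positive density on
$[0,1]\times\R$. Write $a=[t,j]$. By (U1), on $\{L=j\}$ the variable $u_{a+1}$
takes both signs with positive conditional probability. It therefore lies
outside the span of $e_1,\dots,e_a$, which means $\rho_{a+1}\neq0$.
\end{proof}

\begin{prop}\label{prop:lln}
For pseudo-Lipschitz $\varphi$ and $j\in[1/\delta]$, the outputs of the two
runs satisfy
\[
\frac1{\delta N}\sum_{i\in B(j)}\varphi\big(\bs\sigma^{(T)}_i,\bs h^{(T)}_i\big)
\longrightarrow\E\big[\varphi(\sigma^{(T)},h^{(T)})\,\big|\,L=j\big]
\quad\text{in probability.}
\]
\end{prop}
\begin{proof}
All limits in $N$ are in probability. By the law of large numbers in each
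block, $\frac1N\sum_iX(\omega_i)\to\E X$ for every integrable $X=X(\omega)$.
When $X$ has all moments, write $\bs X\approx X$ if
\[
\frac1N\sum_i|\bs X_i-X(\omega_i)|^p\to0\quad\text{for every }p\ge1 .
\]
If $\bs X\approx X$ and $\bs Y\approx Y$, then $\ip{\bs X}{\bs Y}\to\ip XY$ by
Cauchy-Schwarz. By Minkowski's inequality, $\approx$ is preserved under linear
combinations whose random coefficients converge to constants.

Clearly $\bs\xi_a\approx\xi_a$ and $\bs u_1\approx u_1$. Suppose that
$\bs u_a\approx u_a$, and that $\bs e_b\approx e_b$ and $\bs w_b\approx w_b$
for $b<a$. Lines \eqref{eq:r1}--\eqref{eq:r3} use only inner products, linear
combinations and a division by $\|\bs\rho_a\|$, which tends to
$\|\rho_a\|>0$. Hence $\bs e_a\approx e_a$, $\bs w_a\approx w_a$ and
$\bs y_a\approx y_a$.

For line \eqref{eq:r4}, note that if $c(U,y)\ne c(U,y')$, then the segment from
$(U,y)$ to $(U,y')$ meets $D$. So for any $\varepsilon>0$, the fraction of
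sites at which $c$ gives different values for the fields $(\bs y_a)_i$ and
$y_a(\omega_i)$ is at most
\[
\frac1{\varepsilon^2N}\sum_i|(\bs y_a)_i-y_a(\omega_i)|^2
+\frac1N\#\big\{i:\operatorname{dist}\big((U_a,y_a)(\omega_i),D\big)\le\varepsilon\big\}.
\]
This tends to $\Pr[\operatorname{dist}((U_a,y_a),D)\le\varepsilon]$. The set
$D$ is closed and null, and $(U_a,y_a)$ has a density, so this probability
vanishes as $\varepsilon\to0$. Since spins are bounded,
$\bs u_{a+1}\approx u_{a+1}$, which completes the induction.

It follows that $\bs\sigma^t\approx\sigma^t$ and $\bs h^t\approx h^t$. Distinct
spin histories are at distance at least $2$, and $\varphi$ has polynomial
growth. After enlarging $M$ and $k$, we therefore have
$|\varphi(z)-\varphi(z')|\le M(1+|z|^k+|z'|^k)|z-z'|$ jointly in $z=(\tau,h)$.
By Cauchy-Schwarz, replacing each $(\bs\sigma^{(T)}_i,\bs h^{(T)}_i)$ by
$(\sigma^{(T)},h^{(T)})(\omega_i)$ changes the block average by $o(1)$. The law
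of large numbers in $B(j)$ finishes the proof.
\end{proof}

\subsection{The population run is the effective process}
\begin{prop}\label{prop:id}
Given $L=j$, the output of the population run is the effective process with a
parameter $\theta^j=(\Sigma^j,f^{1,j},\dots,f^{T,j})\in\Theta_T$. With
$C^k=C(\theta^k)$ and $\alpha^{t,k}=\alpha^t(\theta^k)$, these parameters
satisfy
\begin{align}
\Sigma^j&=\delta\sum_{k<j}C^k_{1:T,1:T}+\delta\sum_{k\ge j}C^k_{0:T-1,0:T-1},
\label{eq:dS}\\
f^{t,j}&=\delta\sum_{k<j}\alpha^{t,k}+\delta\,(\alpha^{t-1,j},0)
+\delta\sum_{k>j}(0,\alpha^{t-1,k}).\label{eq:df}
\end{align}
\end{prop}
\begin{proof}
On $L^2$ define the operators
\[
WX=\sum_{b\le n}\ip X{e_b}\xi_b,\qquad W^*X=\sum_{b\le n}\ip X{\xi_b}e_b .
\]
By Lemma~\ref{lem:pop}, the large bracket in \eqref{eq:r2} vanishes and
$w_a=We_a+W^*e_a$. Hence
\begin{equation}\label{eq:WW}
y_a=g_a+W^*u_a,\qquad\text{where } g_a=Wu_a .
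\end{equation}
The $g_a$ are linear combinations of the $\xi_b$. So they are centered, jointly
Gaussian, and independent of $L$, $\sigma^0$ and the seeds. Both $(e_b)$ and
$(\xi_b)$ are orthonormal, so $\E[g_ag_b]=\ip{u_a}{u_b}$ and $W^*g_a=u_a$.
Let $\Sigma^j$ be the covariance of $(g_{[t,j]})_{t\le T}$. It is the Gram
matrix of $(u_{[t,j]})_{t\le T}$, and is positive definite because no $\rho_a$
vanishes.

We show by induction on the step $a=[t,j]$ that
\begin{equation}\label{eq:claim}
y_a=g_a+f^{t,j}\cdot\sigma^{(t-1)}\quad\text{on }\{L=j\},
\end{equation}
with $f^{t,j}$ given by \eqref{eq:df}, whose right side involves only earlier
steps. Let $[s,k]$ be an earlier step. By induction, given $L=k$, the first $s$
passes form an effective process with noise $(g_{[r,k]})_{r\le s}$.
Lemma~\ref{lem:reg}(a) with $Z=\xi_b$ gives
\[
\ip{\sigma^s\1\{L=k\}}{\xi_b}=\delta\sum_{r=1}^s\alpha^{s,k}_r\ip{g_{[r,k]}}{\xi_b}.
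\]
Multiply by $e_b$, sum over $b$, and use $W^*g_{[r,k]}=u_{[r,k]}$. We obtain
\[
W^*\big(\sigma^s\1\{L=k\}\big)=\delta\sum_{r=1}^s\alpha^{s,k}_r\,u_{[r,k]}.
\]
This also holds for $s=0$, when both sides are zero. By \eqref{eq:u},
\[
W^*u_a=\delta\sum_{k<j}\sum_{r=1}^{t}\alpha^{t,k}_ru_{[r,k]}
+\delta\sum_{k\ge j}\sum_{r=1}^{t-1}\alpha^{t-1,k}_ru_{[r,k]} .
\]
On $\{L=j\}$, again by \eqref{eq:u}, $u_{[r,k]}$ equals $\sigma^{r-1}$ if
$k\le j$ and $\sigma^r$ if $k>j$. There the last display equals
$f^{t,j}\cdot\sigma^{(t-1)}$, so \eqref{eq:WW} gives \eqref{eq:claim}. Finally,
\eqref{eq:dS} follows by inserting \eqref{eq:u} in
$\Sigma^j_{st}=\ip{u_{[s,j]}}{u_{[t,j]}}$ and conditioning on $L$.
\end{proof}

\section{Convergence as \texorpdfstring{$\delta\to0$}{delta -> 0}}\label{sec:delta}
We first confine the parameters to a compact set on which the equations are
non-singular.

\begin{lem}\label{lem:compact}
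There is a compact set $\calK\subset\Theta_T$ that contains $\theta^j$ for all
$\delta$ and $j$.
\end{lem}
\begin{proof}
For $\lambda\in(0,1]$, let $\calK_t(\lambda)$ be the compact set of
$(K,v^1,\dots,v^t)\in\Theta_t$ such that $K$ has unit diagonal,
$K\succeq\lambda I$, and $|v^s|\le\lambda^{-1/2}$ for all $s$. By
Lemma~\ref{lem:smooth} there is $\eta_t(\lambda)>0$ such that
$C^{(t)}\succeq\eta_t(\lambda)I$ on this set. Write $\theta^{(t),j}$ and
$\Sigma^{(t),j}$ for truncations. By \eqref{eq:dS}, $\Sigma^j$ has unit
diagonal. By \eqref{eq:df}, each $f^{s,j}$ is an average of regression vectors,
some padded with a zero. So Lemma~\ref{lem:reg}(b) gives the implication
\begin{equation}\label{eq:imp}
\Sigma^{(t-1),k}\succeq\lambda I\ \text{ for all }k,\quad
\Sigma^{(t),k}\succeq\lambda I\ \text{ for all }k\le j
\quad\Longrightarrow\quad\theta^{(t),j}\in\calK_t(\lambda).
\end{equation}

We find by induction numbers $\lambda_t\in(0,1]$ such that
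$\theta^{(t),j}\in\calK_t(\lambda_t)$ for all $\delta$ and $j$. For $t=0$ take
$\lambda_0=1$. Given $\lambda_{t-1}$, put
$\lambda=\min\{\lambda_{t-1},\eta_{t-1}(\lambda_{t-1})/2\}$. Call block $j$
\emph{early} if $(j-1)\delta\le1/2$.

If $j$ is early, the second sum in \eqref{eq:dS} has total weight at least
$1/2$, so $\Sigma^{(t),j}\succeq\lambda I$. By \eqref{eq:imp}, every early
block has $\theta^{(t),j}\in\calK_t(\lambda)$, and hence
$C^j_{1:t,1:t}\succeq\eta_t(\lambda)I$.

If $j$ is not early, the first sum in \eqref{eq:dS} includes all early blocks.
Their total weight is at least $1/2$, so
$\Sigma^{(t),j}\succeq\frac12\eta_t(\lambda)I$. By \eqref{eq:imp} we may take
$\lambda_t=\min\{\lambda,\eta_t(\lambda)/2\}$. Set $\calK=\calK_T(\lambda_T)$.
\end{proof}

\begin{prop}\label{prop:ode}
Theorem~\ref{thm:main}(a) holds, $\theta_T$ takes values in $\calK$, and
$|\theta^j-\theta_T(j\delta)|\le M\delta$ for all $\delta$ and $j$.
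\end{prop}
\begin{proof}
Let $\bar\theta_\delta$ be the step function equal to $\theta^j$ on
$((j-1)\delta,j\delta]$, and to $\theta^1$ at $0$. The maps $F_T$ and $F_T^-$
are smooth on $\Theta_T$, so they are bounded and Lipschitz on $\calK$. By
Lemma~\ref{lem:reg}(c), equations \eqref{eq:dS} and \eqref{eq:df} say that
\begin{equation}\label{eq:approx}
\bar\theta_\delta(x)=\int_0^xF_T(\bar\theta_\delta(y))\,dy
+\int_x^1F_T^-(\bar\theta_\delta(y))\,dy+O(\delta)
\end{equation}
uniformly in $x$. The error comes only from the block containing $x$.

For two block sizes $\delta,\delta'$, put
$d_t(x)=|\bar\theta^{(t)}_\delta(x)-\bar\theta^{(t)}_{\delta'}(x)|$, so that
$d_0=0$. The truncation of $F_T(\theta)$ to $t$ passes is $F_t(\theta^{(t)})$,
while that of $F_T^-(\theta)$ is $F_t^-(\theta^{(t-1)})$. Hence
\eqref{eq:approx} gives
\[
d_t(x)\le M\int_0^xd_t(y)\,dy+M\sup d_{t-1}+M(\delta+\delta').
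\]
Gr\"onwall's inequality and induction on $t$ yield
$\sup d_T\le M(\delta+\delta')$. So $\bar\theta_\delta$ converges uniformly to
a function $\theta_T:[0,1]\to\calK$, with error at most $M\delta$. Passing to
the limit in \eqref{eq:approx} gives \eqref{eq:int}. Thus $\theta_T$ is
continuous, and then smooth by repeated use of \eqref{eq:int}.

Each truncation $\theta_t:=\theta_T^{(t)}$ satisfies \eqref{eq:int} at horizon
$t$. Differentiating, and evaluating at $x=0$, shows that
$\theta_1,\dots,\theta_T$ solve \eqref{eq:ode}. For uniqueness, suppose that
another solution agrees with ours at horizon $t-1$. Then the two have the same
initial value at horizon $t$. The vector field $F_t-F_t^-$ is smooth on the
open set $\Theta_t$, which contains our whole trajectory. By local uniqueness
for ODEs, the two solutions agree on $[0,1]$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
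\begin{proof}
Part (a) is contained in Proposition~\ref{prop:ode}. By
Propositions~\ref{prop:exact}, \ref{prop:lln} and \ref{prop:id}, the limit
$\Phi(\delta,j)$ exists and equals $\E_{\theta^j}\varphi$. By
Lemma~\ref{lem:smooth}, the map $\theta\mapsto\E_\theta\varphi$ is Lipschitz on
$\calK$. Since $\theta_T$ is also Lipschitz, Proposition~\ref{prop:ode} gives
\[
\big|\E_{\theta^j}\varphi-\E_{\theta_T(x)}\varphi\big|
\le M|\theta^j-\theta_T(j\delta)|+M|\theta_T(j\delta)-\theta_T(x)|
\le M\big(\delta+|x-j\delta|\big).\qedhere
\]
\end{proof}

\end{document}
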